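\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ao}{\mathring A}
\newcommand{\So}{\mathring S}

\begin{document}
\title[TV of the Normal in Arbitrary Codimension]{Spheres Minimize the Total Variation of the Normal in Every Dimension and Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The total variation of the normal of a submanifold is the integral of the norm of its second fundamental form.
It is shown that round spheres are the only minimizers of this functional among all smooth closed immersed submanifolds of Euclidean space of given dimension $n\ge2$ and given $n$-dimensional volume.
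The codimension and the topology are arbitrary.
The sharp inequality comes with a remainder of optimal order, which involves the trace-free second fundamental form and whose constant depends only on $n$.
The proof slices the submanifold by hyperplanes with a Gaussian normal direction and proceeds by induction, starting from Fenchel's theorem.
\end{abstract}

\maketitle

\section{Introduction}

Total variation seminorms are a standard means of penalizing oscillations in imaging \cite{ROF}.
Bergmann, Herrmann, Herzog, Schmidt and Vidal-N\'u\~nez \cite{BHHSV} carried this idea over from functions to shapes.
For a closed surface $\Gamma\subset\R^3$ with unit normal $\mathbf n$ and principal curvatures $k_1,k_2$, they introduced
\begin{equation}\label{eq:tv3}
|\mathbf n|_{TV(\Gamma)}=\int_\Gamma|D_\Gamma\mathbf n|=\int_\Gamma(k_1^2+k_2^2)^{1/2}.
\end{equation}
Their main theorem says that spheres are stationary for \eqref{eq:tv3} under an area constraint, and they conjectured that spheres are global minimizers.
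For embedded surfaces in $\R^3$ the conjecture now follows from the recent Minkowski inequality for the total absolute mean curvature \cite{LL,LW,FM}.

In this paper we solve the minimization problem in every dimension $n\ge2$ and every codimension.
Let $\Gamma$ be a smooth closed $n$-manifold immersed in $\R^N$.
Denote its second fundamental form by $A$, the trace-free part of $A$ by $\Ao$, and its mean curvature vector by $H=\tr A$.
The functional \eqref{eq:tv3} extends to
\begin{equation}\label{eq:tv}
\TV(\Gamma)=\int_\Gamma|A|,
\end{equation}
where $|A|$ is the Frobenius norm.
With $\omega_n$ the volume of the unit sphere $\mathbb S^n$, our main result (Theorem~\ref{thm:main}) is the inequality
\begin{equation}\label{eq:main}
\TV(\Gamma)\ \ge\ \sqrt n\,\omega_n^{1/n}\,|\Gamma|^{(n-1)/n}+\frac1{50n}\int_\Gamma\frac{|\Ao|^2}{|A|}.
\end{equation}
The last integrand is understood to be zero where $A=0$.
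For $n=2$ and every $N$ we obtain the stronger estimate (Theorem~\ref{thm:surfaces})
\begin{equation}\label{eq:surf}
\int_\Gamma\bigl(|H|^2+|\Ao|^2\bigr)^{1/2}\ \ge\ \sqrt{16\pi|\Gamma|}.
\end{equation}

Three comments on the scope of these results are in order.
\begin{enumerate}
\item The manifold may be disconnected, non-orientable and self-intersecting, and no curvature condition is imposed.
Round spheres are the only minimizers of \eqref{eq:tv} at fixed $|\Gamma|$ in this whole class.
\item The first constant in \eqref{eq:main} is sharp.
The remainder has the optimal quadratic order near the sphere, although its constant is not optimized.
Neither constant depends on $N$.
\item We do not prove the corresponding inequality with $|H|/\sqrt n$ in place of $|A|$.
For embedded surfaces in $\R^3$, the results of \cite{LL,LW,FM} remain stronger than \eqref{eq:surf}.
\end{enumerate}

In higher codimension there is no enclosed domain, and no $(n+1)$-dimensional subspace is singled out in which to look for the competing sphere.
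We therefore work with the height function in a direction $\xi$ and prove an estimate that is exact on every round sphere, however it is placed relative to $\xi$.
The sections of $\Gamma$ have one dimension less, so the induction hypothesis applies to them.
The main difficulty is to average over $\xi$ without loss.

The paper is organized as follows.
Section~\ref{sec:tv} introduces the functional and reviews earlier work.
Section~\ref{sec:two} treats surfaces.
Section~\ref{sec:induction} carries out the induction and proves \eqref{eq:main}.
Some integrals over spheres are collected in Appendix~\ref{sec:app}.

\section{Total Variation of the Normal in Arbitrary Codimension}\label{sec:tv}

\subsection{Preliminaries}

Throughout, \emph{closed} means nonempty, compact and without boundary, and all immersions are smooth.
Integrals over $\Gamma$ refer to the induced volume unless another measure is shown.
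We write $x$ for the position vector.
Since $\Delta x=H$, we have
\begin{equation}\label{eq:mink}
\int_\Gamma H=0,\qquad\int_\Gamma x\cdot H=-n|\Gamma|.
\end{equation}
In particular $\TV(\Gamma)>0$.
Moreover $|A|^2=|H|^2/n+|\Ao|^2$.

A Euclidean norm on real symmetric bilinear forms is always extended to vector-valued forms by summing the squared norms of the components in an orthonormal basis.

\subsection{Relation to Curvature}

A submanifold of higher codimension has a normal space rather than a normal vector.
The following observation shows that \eqref{eq:tv} is the total variation of that space.

\begin{proposition}
Let $P(x)$ be the orthogonal projection onto the normal space at $x$. Then $|D_\Gamma P|^2=2|A|^2$.
\end{proposition}
\begin{proof}
For a tangent vector $v$, the symmetric matrix $D_vP$ interchanges the tangent and normal spaces.
It maps a tangent vector $v'$ to $-A(v,v')$.
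Each of its two off-diagonal blocks therefore has norm $|A(v,\cdot)|$.
\end{proof}

For a hypersurface, $|A|=|D_\Gamma\mathbf n|$, and we recover \eqref{eq:tv3}.
Under a dilation by a factor $\varrho$, every term in \eqref{eq:main} is multiplied by $\varrho^{n-1}$.
A round sphere of radius $\varrho$ has $\TV=\sqrt n\,\omega_n\varrho^{n-1}$, so it gives equality.

\subsection{Comparison with Prior Work}

Since $|H|\le\sqrt n\,|A|$, lower bounds for \eqref{eq:tv} are related to Minkowski's inequality
\begin{equation}\label{eq:minkowski}
\int_\Gamma|H|\ge n\,\omega_n^{1/n}|\Gamma|^{(n-1)/n}
\end{equation}
for convex hypersurfaces.
This inequality extends to star-shaped mean-convex hypersurfaces \cite{GL}, to outward minimizing ones by an argument of Huisken (see \cite{GL,AFM}), and to axisymmetric two-spheres \cite{DHMT}.
Glaudo \cite{Glaudo} proved its analogue with $\sum|k_i|$ in place of $|H|$ for hypersurfaces that are $C^1$-close to a sphere.

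The closest earlier results are those of Li and Li \cite{LL}, Luo and Wei \cite{LW}, and Fogagnolo and Mazzieri \cite{FM}.
They establish \eqref{eq:minkowski} for all closed embedded surfaces in $\R^3$.
Their proofs use the enclosed domain and a circumradius bound, which in \cite{LW,FM} comes from Topping's mean width estimate \cite{Topping}.
As explained in \cite{FM}, that bound has no counterpart in higher dimensions, where \eqref{eq:minkowski} is recorded as open.

In arbitrary codimension, the Michael--Simon inequality \cite{MS,Brendle} bounds $\int|H|$ from below, but with a smaller constant than in \eqref{eq:minkowski}.
Inequalities with spheres as extremals are known for higher powers of $|H|$.
Examples are Chen's $L^n$ inequality \cite{Chen} and the $L^2$ inequality of Case and Mengesha \cite{CM} for $n\ge3$.
They give no lower bound for an $L^1$ norm.
We are not aware of an earlier sharp lower bound for \eqref{eq:tv} in terms of volume when $n\ge2$ and the codimension exceeds one.

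Several of our tools have classical models.
For surfaces we combine \eqref{eq:mink} with a size estimate, as do \cite{LL,LW,FM}.
Here that estimate is a first moment bound, obtained from an inequality of Opial type \cite{Opial}.
The induction by slicing and monotone rearrangement is in the spirit of Knothe \cite{Knothe}.
Lemma~\ref{lem:twopoint} rests on an inequality of Anderson type \cite{Anderson}, which we prove directly for the function we need.

\section{Analysis in Dimension Two}\label{sec:two}

\subsection{Elements of Slicing}

For $\xi\in\R^N$ we set
\[
\phi=\xi\cdot x,\qquad g=|\nabla\phi|,\qquad e=\nabla\phi/g,\qquad\Gamma_y=\{\phi=y\}.
\]
By Sard's theorem, for almost every $y$ the section $\Gamma_y$ is empty or a closed immersed $(n-1)$-manifold.
Its tangent space is $e^\perp\subset T_x\Gamma$.

\begin{lemma}\label{lem:section}
Let $A_y$ be the second fundamental form of a regular section $\Gamma_y$ in $\R^N$.
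For any Euclidean norm $\|\cdot\|$ on the symmetric forms on $e^\perp$,
\[
g^2\|A_y\|^2=g^2\bigl\|A|_{e^\perp}\bigr\|^2+\bigl\|\xi\cdot A|_{e^\perp}\bigr\|^2 .
\]
\end{lemma}
\begin{proof}
On $e^\perp$, the values of $A_y-A$ are multiples of $e$.
Since $\Gamma_y$ lies in a hyperplane orthogonal to $\xi$, we have $\xi\cdot A_y=0$.
Hence $gA_y=gA-(\xi\cdot A)e$, and the two terms are orthogonal.
\end{proof}

From now on $\xi$ is a standard Gaussian vector, and $\E$ denotes expectation with respect to $\xi$.
At a fixed point of $\Gamma$, the variables $g$, $e$ and the normal part of $\xi$ are independent.
The vector $e$ is uniformly distributed on the unit sphere of the tangent space.
By Fubini's theorem, for almost every $\xi$ we have $g>0$ almost everywhere on $\Gamma$.

\subsection{The Case of Surfaces}

We use Fenchel's theorem: a closed immersed curve in $\R^N$ has total curvature at least $2\pi$ \cite{Fenchel,Borsuk}.
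The next lemma converts it into a moment bound.

\begin{lemma}\label{lem:opial}
Let $\mu$ be a probability measure, and let $\phi$ be a measurable function with values in $[-y_-,y_+]$ and $\int\phi\,d\mu=0$.
Suppose that $F\ge0$ belongs to $L^2(\mu)$ and that
\[
\int\alpha(\phi)F\,d\mu\ge\frac12\int_{-y_-}^{y_+}\alpha(y)\,dy
\]
for all continuous $\alpha\ge0$. Then $2\int|\phi|F\,d\mu\le\int F^2\,d\mu$.
\end{lemma}
\begin{proof}
Note that $y_\pm\ge0$.
The affine function $q(y)=y_-y_++(y_+-y_-)y$ agrees with $y^2$ at the endpoints of the interval and dominates it in between.
We have $\int q(\phi)\,d\mu=y_-y_+$ and $F^2\ge2\sqrt{q(\phi)}\,F-q(\phi)$.
The choice $\alpha=\sqrt q-|y|$ therefore gives
\[
\int(F^2-2|\phi|F)\,d\mu\ge\int_{-y_-}^{y_+}\sqrt q\,dy-\frac{y_-^2+y_+^2}2-y_-y_+ .
\]
Since $\sqrt q$ is concave, its integral is at least $(y_-+y_+)^2/2$.
\end{proof}

\begin{theorem}\label{thm:surfaces}
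Every closed surface immersed in $\R^N$ satisfies \eqref{eq:surf}. Consequently,
\begin{equation}\label{eq:surfrem}
\TV(\Gamma)\ge\sqrt{8\pi|\Gamma|}+\frac14\int_\Gamma\frac{|\Ao|^2}{|A|}.
\end{equation}
\end{theorem}
\begin{proof}
By subadditivity of the square root, we may assume that $\Gamma$ is connected.
Put $\kappa=\frac12(|H|^2+|\Ao|^2)^{1/2}$.
For $\delta>0$ let $M=\int_\Gamma(\kappa+\delta)$, and let $\mu$ be the probability measure with density $(\kappa+\delta)/M$.
Translate $\Gamma$ so that $\int x\,d\mu=0$.

Where $g>0$, let $v$ be a unit tangent vector orthogonal to $e$, and set
\[
\eta=A(v,v),\qquad K=\bigl(g^2|\eta|^2+(\xi\cdot\eta)^2\bigr)^{1/2}.
\]
Set $K=0$ elsewhere.
By Lemma~\ref{lem:section}, $K/g$ is the curvature of the section.
Every level between $\min\phi$ and $\max\phi$ is attained.
Fenchel's theorem and the coarea formula thus show that Lemma~\ref{lem:opial} applies with $F=MK/(4\pi(\kappa+\delta))$.
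It yields
\begin{equation}\label{eq:onexi}
\int_\Gamma|\xi\cdot x|\,K\le\frac M{8\pi}\int_\Gamma\frac{K^2}{\kappa+\delta}.
\end{equation}

We now average over $\xi$ at a fixed point.
The vector $\eta$ depends only on the line $\R e$.
It satisfies $\E\eta=H/2$ and $\E|\eta|^2=\kappa^2$.
Since $\E g^2=2$, we get $\E K^2=3\kappa^2$.

For the left-hand side, consider the vector $\E[\operatorname{sgn}(\xi\cdot\eta)K\xi\mid\R e]$.
Its tangential part vanishes by symmetry, and so does its normal part orthogonal to $\eta$.
It therefore equals
\[
\eta\;\E\bigl[|u|(g^2+u^2)^{1/2}\bigr]=\tfrac32\,\eta,
\]
where $u$ is a standard normal variable independent of $g$.
The constant is the product of $\E(g^2+u^2)=3$ and the mean $1/2$ of the modulus of a coordinate on $\mathbb S^2$.
It follows that $\E[|\xi\cdot x|K]\ge\frac34|x\cdot H|$.

Combining \eqref{eq:mink} with the expectation of \eqref{eq:onexi}, we obtain
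\[
\frac32|\Gamma|\le\frac34\int_\Gamma|x\cdot H|\le\frac{3M^2}{8\pi}.
\]
Letting $\delta\to0$ proves \eqref{eq:surf}.
Finally, $2\kappa^2=|A|^2-|\Ao|^2/2$ implies $\sqrt2\,\kappa\le|A|-|\Ao|^2/(4|A|)$, which gives \eqref{eq:surfrem}.
\end{proof}

\section{Induction on the Dimension}\label{sec:induction}

In this section $n\ge3$.
Until the proof of Theorem~\ref{thm:main}, we assume that \eqref{eq:main} holds in dimension $n-1$.
We also scale $\Gamma$ so that $\TV(\Gamma)=\sqrt n\,\omega_n$.

\subsection{Notation}

We use the exponents
\[
c=\frac1{n-1},\qquad p=1+c=nc,\qquad r=\frac1{1-c},\qquad a=\frac{2+c}{2-c}.
\]
Let $s(\tau)=(1-\tau^2)^{1/2}$ for $|\tau|\le1$.
A coordinate on $\mathbb S^d$ has the law $\gamma_d=(\omega_{d-1}/\omega_d)s^{d-2}\,d\tau$.
We write $\langle\cdot\rangle_d$ for the mean with respect to $\gamma_d$, and put $\sigma_d=\langle s^p\rangle_d$ and $\sigma=\sigma_n$.
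Define
\[
W(\tau)=\int_0^\tau s^{p-2},\qquad\Lambda=s^p+p\tau W,\qquad\vartheta=\frac\Lambda\sigma-c,\qquad\vartheta_0=\vartheta(0).
\]
Then $\Lambda(0)=1$ and $\Lambda'=pW$, and $W(\tau)/\tau$ increases with $|\tau|$.
Hence $\Lambda$ and $\vartheta$ are increasing convex functions of $\tau^2$.
Lemma~\ref{lem:app} gives
\begin{equation}\label{eq:theta}
\langle\tau W\rangle_n=\frac\sigma n,\qquad\langle\Lambda\rangle_n=p\sigma,\qquad\langle\vartheta\rangle_n=1,\qquad1-\frac c2\le\vartheta_0\le1-\frac{11}{23}c .
\end{equation}

For a symmetric form $T$ on $T_x\Gamma$, we set
\[
\|T\|_e^2=
\begin{cases}
\frac14\bigl|T|_{e^\perp}\bigr|^2+\frac18\bigl|\tr T|_{e^\perp}\bigr|^2,&n=3,\\[2pt]
c\,\bigl|T|_{e^\perp}\bigr|^2,&n\ge4,
\end{cases}
\]
and denote the associated bilinear form by $(\cdot,\cdot)_e$.
With $I$ the metric, both cases satisfy $(I,T)_e=c\tr T|_{e^\perp}$ and $\|T\|_e^2\le c|T|^2$.
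Theorem~\ref{thm:surfaces} (for $n=3$) and the induction hypothesis (for $n\ge4$) give, for every regular section,
\begin{equation}\label{eq:IH}
\int_{\Gamma_y}\|A_y\|_e\ge\omega_{n-1}^c|\Gamma_y|^{1-c}.
\end{equation}

Let $\mu$ be the probability measure on $\{A\ne0\}$ with density $|A|/(\sqrt n\,\omega_n)$.
On this set we decompose
\[
S=-\sqrt n\,\frac A{|A|}=h\,I\,\nu+\So .
\]
Here $h\ge0$, the field $\nu$ is a Borel unit normal, and $\So$ is trace-free.
With $\eps=|\Ao|/|A|$, we have $|\So|^2=n\eps^2$ and $h^2+\eps^2=1$.

Let $\ell=\ell_x$ be the length of the projection of $\xi$ onto $V_x=T_x\Gamma\oplus\R\nu$, and put $t=\xi\cdot\nu/\ell$.
At a fixed point, $t$ has the law $\gamma_n$ and is independent of $\ell$.
Moreover $g=\ell\,s(t)$.
For a normal-valued symmetric form $T$, define $f_T\ge0$ by
\[
\ell^2f_T^2=g^2\|T\|_e^2+\|\xi\cdot T\|_e^2 ,
\]
and put $f=f_S$ and $w=f^2-1$.
On a round sphere $f=h=1$.
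By Lemma~\ref{lem:section} and $\Delta\phi=\xi\cdot H$,
\begin{equation}\label{eq:dens}
g\|A_y\|_e\,d\mathrm{vol}=\omega_n\,\ell f\,d\mu,\qquad-\Delta\phi\,d\mathrm{vol}=n\omega_n\,h\ell t\,d\mu .
\end{equation}

\subsection{The Slicing Step}

For $0\le\tau<1$ and $u>0$ with $u\ge\tau$, let
\[
Q(u,\tau)=\Bigl(1-\frac c2\Bigr)u^a+u\Bigl(\frac{\Lambda(\tau/u)}\sigma-1-\frac c2\Bigr).
\]
Then $Q(1,\tau)=\vartheta(\tau)$.
Moreover $Q\ge0$, because $1/\sigma=\vartheta_0+c\ge1+c/2$.

\begin{lemma}\label{lem:slice}
Fix $\xi$ such that $g>0$ almost everywhere, and put $\lambda_0=\int\ell\,d\mu$.
Let $\tilde f>0$ be measurable with $\max\{f,h|t|\}\le\tilde f\le\max\{f,1\}$. Then
\[
\frac1{\sigma\omega_n}\int_\Gamma g^p\le\lambda_0^c\int\ell\,Q(\tilde f,h|t|)\,d\mu .
\]
\end{lemma}
\begin{proof}
Put $F=\ell\tilde f$, which is bounded, and set $\lambda=\int F\,d\mu$ and $X=h\ell t$.
The level sets of $\phi$ are null sets.
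Hence there is a continuous nondecreasing map $Z$ from $\R$ onto $[-1,1]$ such that $\zeta=Z(\phi)$ has the law $\gamma_n$ under $F\mu/\lambda$.
For each $y$, the sets $\{\phi>y\}$ and $\{\zeta>Z(y)\}$ agree up to a $\mu$-null set.
Define the continuous function
\[
\Psi(\tau)=\frac{n\omega_n}{\omega_{n-1}}\int_{\{\zeta>\tau\}}X\,d\mu .
\]
By \eqref{eq:dens} and the divergence theorem, $\int_{\Gamma_y}g=\omega_{n-1}\Psi(Z(y))$ for regular $y$.
In particular $\Psi\ge0$.
H\"older's inequality and \eqref{eq:IH} give
\[
\int_{\Gamma_y}g^c\le|\Gamma_y|^{1-c}\Bigl(\int_{\Gamma_y}g\Bigr)^c\le\Psi(Z(y))^c\int_{\Gamma_y}\|A_y\|_e .
\]
We integrate over $y$ and use \eqref{eq:dens}.
A second application of H\"older's inequality, with $p=nc$, yields
\[
\frac1{\omega_n}\int_\Gamma g^p\le\lambda\langle\Psi^c\rangle_n\le\lambda\,\sigma^{1-c}\langle\Psi s^{p-n}\rangle_n^c .
\]
Since $\int X\,d\mu=0$ by \eqref{eq:mink}, Fubini's theorem gives $\langle\Psi s^{p-n}\rangle_n=n\int W(\zeta)X\,d\mu$.

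Now let $v=X/F\in[-1,1]$ and
\[
J=\frac n\sigma\int\frac{W(\zeta)}\zeta\,v^2F\,d\mu .
\]
The Cauchy--Schwarz inequality and \eqref{eq:theta} show that $\frac n\sigma\int W(\zeta)X\,d\mu\le(\lambda J)^{1/2}$.
By the weighted arithmetic-geometric mean inequality,
\begin{equation}\label{eq:lamJ}
\frac1{\sigma\omega_n}\int_\Gamma g^p\le\lambda^{1+c/2}J^{c/2}\le\lambda_0^c\Bigl[\Bigl(1-\frac c2\Bigr)\lambda^a\lambda_0^{1-a}+\frac c2J\Bigr].
\end{equation}
Jensen's inequality gives $\lambda^a\lambda_0^{1-a}\le\int\ell\tilde f^a\,d\mu$.
To estimate $J$, we use the convexity of $\Lambda$ in $\tau^2$:
\[
\Lambda(v)\ge\Lambda(\zeta)+\frac{pW(\zeta)}{2\zeta}(v^2-\zeta^2).
\]
Integration against $F\mu/\sigma$, together with \eqref{eq:theta}, yields
\[
\frac c2J\le\int\Bigl(\frac{\Lambda(v)}\sigma-1-\frac c2\Bigr)F\,d\mu .
\]
Inserting both estimates into \eqref{eq:lamJ} completes the proof.
\end{proof}

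\subsection{The Decoupling Step}

The factor $\lambda_0^c$ in Lemma~\ref{lem:slice} couples different points of $\Gamma$.
The next lemma shows that this coupling is largest when the subspaces $V_x$ coincide.

\begin{lemma}\label{lem:twopoint}
Fix a point $x$, and let $\Theta(\xi)$ be either $\ell^c$ or $\ell^c\vartheta(t)$.
Let $\ell'$ be the length of the projection of $\xi$ onto any $(n+1)$-dimensional subspace $V'$. Then
\[
\E[\ell'\Theta]\le\E[\ell\,\Theta].
\]
\end{lemma}
\begin{proof}
We first reduce the claim to
\begin{equation}\label{eq:anderson}
\E\,\Theta(\xi+v)\ge\E\,\Theta(\xi)\qquad\text{for all }v\in\R^N.
\end{equation}
There is a constant $C>0$ with $\ell'=C\int_0^\infty(1-\exp(-u\ell'^2/2))u^{-3/2}\,du$.
Let $\xi'$ be an independent standard Gaussian vector in $V'^\perp$.
Since $\Theta$ is homogeneous of degree $c$, a change of variables gives
\[
\E\bigl[\Theta\exp(-u\ell'^2/2)\bigr]=(1+u)^{-(n+1+c)/2}\,\E\,\Theta(\xi+\sqrt u\,\xi').
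\]
If $V'=V_x$, the last expectation equals $\E\Theta$.
By \eqref{eq:anderson} it is at least $\E\Theta$ in general, and the lemma follows.

To prove \eqref{eq:anderson}, we may assume $0\neq v\in V_x$.
As $\Theta$ is even,
\[
\E\,\Theta(\xi+v)=\exp(-|v|^2/2)\sum_{j\ge0}\frac{\E[\Theta\,(v\cdot\xi)^{2j}]}{(2j)!}.
\]
The same formula holds with $1$ in place of $\Theta$.
It therefore suffices to show that
\[
\frac{\E[\Theta\,(v\cdot\xi)^{2j}]}{\E(v\cdot\xi)^{2j}}\ge\E\Theta\qquad(j\ge0).
\]
In polar coordinates on $V_x$, this quotient is the product of an angular factor and the radial factor $\varrho_j=\E\ell^{c+2j}/\E\ell^{2j}$.
With $d=n+2j$ we have $\varrho_{j+1}/\varrho_j=1+c/(d+1)$.
This settles the case $\Theta=\ell^c$.

Let $\Theta=\ell^c\vartheta(t)$.
The conditional mean of $(v\cdot\xi/\ell)^{2j}$ given $t$ is a combination of the terms $t^{2i}s(t)^{2j-2i}$ with nonnegative coefficients.
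It is thus $s(t)^{2j}$ times a nondecreasing function of $t^2$.
By Chebyshev's integral inequality, the angular factor is at least $\langle\vartheta\rangle_d=B_d-c$, where $B_d=\langle\Lambda\rangle_d/\sigma\ge1$.
Lemma~\ref{lem:app} gives
\[
B_d=\Bigl(1+\frac pd\Bigr)\frac{\sigma_d}\sigma,\qquad\frac{B_d}{B_{d+2}}=1+\frac p{(d+1)(d+p+2)}.
\]
Hence $\varrho_{j+1}(B_{d+2}-c)\ge\varrho_j(B_d-c)$ is equivalent to
\[
(d+p+2)(1-c/B_{d+2})\ge n .
\]
The left-hand side is at least $(n+3+c)(1-c)=n+2-3c-c^2$.
This exceeds $n$, since $c\le1/2$.
So $\varrho_j\langle\vartheta\rangle_{n+2j}$ increases with $j$, starting from the value $\E\Theta$ at $j=0$.
\end{proof}

Next we choose $\tilde f$.
Let $G_3=0.4$, $G_4=0.162$, and $G_n=c/2$ for $n\ge5$.
For $0\le\tau<1$ define
\[
R(w,\tau)=\frac{s(\tau)^p}{2\sigma}\,w+\Bigl(G_n+\frac{\tau^2s(\tau)^{p-2}}{2\sigma}\Bigr)w^2 .
\]

\begin{lemma}\label{lem:pointwise}
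Let $f\ge0$, $w=f^2-1$ and $0\le\tau<1$.
There is a number $\tilde f>0$, depending measurably on $(f,\tau)$, such that $\max\{f,\tau\}\le\tilde f\le\max\{f,1\}$ and
\[
\theta^{1-r}Q(\tilde f,\tau)^r\le\theta+rR(w,\tau)\qquad\text{for all }\theta\ge\vartheta(\tau).
\]
\end{lemma}
\begin{proof}
Write $s=s(\tau)$ and $\beta_0=1/\sigma-1-c/2$.
By \eqref{eq:theta}, $0\le\beta_0\le c/46$.
For $u>0$ let $D=D_0+D_1$, where
\[
D_0(u)=\Bigl(1-\frac c2\Bigr)u^a+\beta_0u-\vartheta_0,\qquad
D_1(u)=\frac1\sigma\int_1^u\Bigl[\Bigl(1-\frac{\tau^2}{y^2}\Bigr)_+^{p/2}-1\Bigr]dy .
\]
Since $\Lambda(v)-v\Lambda'(v)=s(v)^p$, we have $Q(u,\tau)=\vartheta(\tau)+D(u)$ for $u\ge\tau$.
Moreover,
\[
D'(u)=\Bigl(1+\frac c2\Bigr)(u^{a-1}-1)+\frac1\sigma\Bigl(1-\frac{\tau^2}{u^2}\Bigr)_+^{p/2}.
\]
Thus $D$ decreases on $(0,\tau]$, and $0\le D\le D_0$ on $[1,\infty)$.
On $(0,1]$ we have $D_0\le\min\{D,0\}$.

Let $f_1=f$ if $w\ge0$, and $f_1=1+w/2\ge f$ if $w<0$.
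If $f_1<1$ and $D(f_1)>0$, put $\tilde f=1$ and $D^*=0$.
Otherwise put $\tilde f=\max\{f_1,\tau\}$ and $D^*=D(f_1)$.
In both cases $Q(\tilde f,\tau)\le\theta+D^*$ and $D^*\le D(f_1)$.
Moreover $D^*$ lies between $0$ and $D_0(f_1)$.

The function $\mathcal B(\theta,\delta)=\theta^{1-r}(\theta+\delta)^r-\theta-r\delta$ is convex in $\delta$, with minimum at $0$.
It is nonincreasing in $\theta$ by Young's inequality.
As $\theta\ge\vartheta_0$, we obtain
\begin{align}
\theta^{1-r}Q(\tilde f,\tau)^r&\le\theta+rD(f_1)+\mathcal B(\vartheta_0,D_0(f_1))\notag\\
&\le\theta+rD_1(f_1)+\Bigl(1-\frac c2\Bigr)(f_1^{ar}-1)+\beta_0(f_1^r-1).\label{eq:split}
\end{align}
The second line is Jensen's inequality with the weights $1-c/2$ and $\beta_0$, whose sum is $\vartheta_0$.

\textbf{The power terms.}
We claim that the last two terms in \eqref{eq:split} sum to at most $r(w/(2\sigma)+G_nw^2)$.
We use concavity for exponents at most one, and
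\[
(1+u)^q\le1+qu+(q-1)u^2\qquad(1\le q\le2,\ u\ge-1).
\]
For $q\ge2$ and $-1\le u\le0$ the same bound holds with $q(q-1)/2$ in place of $q-1$.
Note that $ar=10/3$ for $n=3$, $ar=21/10$ for $n=4$, and $ar<2$ for $n\ge5$.

In all cases the linear terms add up to $rw/(2\sigma)$.
If $w\ge0$, we take $u=w$.
The coefficient of $rw^2$ is then $(1-c)(1-c/2)(ar/2-1)_+$, which equals $1/4$, $1/36$ and $0$ in the three cases.
If $w<0$, we take $u=w/2$.
The coefficient is then at most
\[
\tfrac18\bigl(\tfrac{35}{12}+\tfrac1{92}\bigr),\qquad
\tfrac16\bigl(\tfrac{77}{80}+\tfrac1{276}\bigr),\qquad
\tfrac14\bigl(2c-\tfrac{c^2}2+\beta_0c\bigr),
\]
respectively. Each of these numbers is at most $G_n$.

\textbf{The integral term.}
It remains to show that
\begin{equation}\label{eq:D1}
\sigma D_1(f_1)\le-\tfrac12(1-s^p)w+\tfrac12\tau^2s^{p-2}w^2 .
\end{equation}
Put $u=f_1-1$.
For $y\ge1$, concavity gives $(1-\tau^2/y^2)^{p/2}\le s^p+p\tau^2s^{p-2}(y-1)$.
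So if $w\ge0$,
\[
\sigma D_1(f_1)\le-(1-s^p)u+\tfrac p2\tau^2s^{p-2}u^2 .
\]
Here $u=w/2-u^2/2$ and $u^2\le w^2/4$, while $1-s^p\le\tau^2s^{p-2}$.
This proves \eqref{eq:D1}, even with $(1+p)/8$ as the last coefficient.

For $y\le1$ we have $(1-\tau^2/y^2)_+^{p/2}\ge s^{p-2}(1-\tau^2/y^2)$.
So if $w<0$, integration gives
\[
\sigma D_1(f_1)\le-(1-s^p)u+\tau^2s^{p-2}u^2/f_1 .
\]
Since $u=w/2$ and $f_1\ge1/2$, this again implies \eqref{eq:D1}.
\end{proof}

\subsection{The Averaging Step}

Let $m_p=\E\ell^p$, which does not depend on the point.
At a fixed point, define the weighted expectation $\hE[\,\cdot\,]=\E[\ell^p\,\cdot\,]/m_p$.

\begin{lemma}\label{lem:average}
At every point with $A\ne0$,
\[
\hE\,R(w,h|t|)\le\Bigl(1-\vartheta_0-\frac c{50}\Bigr)\eps^2 .
\]
Moreover, $\hE|R(w,h|t|)|$ is bounded by a constant depending only on $n$.
\end{lemma}
\begin{proof}
Let $z$ be the component of $\xi$ orthogonal to $V_x$.
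Under $\hE$ the variables $\ell,t,e,z$ are independent, and $t,e,z$ keep their laws.
By Appendix~\ref{sec:app},
\[
\chi_1:=\hE\ell^{-2}=\frac1{n+c},\qquad\chi_2:=\hE\ell^{-4}=\frac1{(n+c)(n+c-2)}.
\]
Decompose a normal-valued form as $T=T^1\nu+T'$, where $T'\perp\nu$.
Put $\alpha=\|T^1\|_e$, $\beta=\|T'\|_e$ and $\rho^2=\alpha^2+\beta^2$. Then
\[
f_T^2=\rho^2-t^2\beta^2+\frac{2t}\ell(T^1,z\cdot T')_e+\frac1{\ell^2}\|z\cdot T'\|_e^2 .
\]
When we average over $z$, the expression $\|z\cdot T'\|_e^2$ has mean $\beta^2$ and second moment at most $3\beta^4$.
The expression $(T^1,z\cdot T')_e$ is odd in $z$ and has second moment at most $\alpha^2\beta^2$.
Consequently,
\begin{align}
\hE[f_T^2\mid t,e]&=\rho^2+\beta^2(\chi_1-t^2),\label{eq:m1}\\
\hE[(f_T^2-1)^2\mid t,e]&\le(\rho^2-1)^2+\beta^2\mathcal K,\label{eq:m2}
\end{align}
where
\[
\mathcal K=2(\rho^2-1)(\chi_1-t^2)+\beta^2(t^4-2\chi_1t^2+3\chi_2)+4\chi_1t^2\alpha^2 .
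\]
Observe that $\mathcal K$ is convex in $t^2$ and affine in $(\alpha^2,\beta^2)$.

For trace-free $T$, formula \eqref{eq:quartic} gives $\E\|T\|_e^2=b|T|^2/n$, with
\[
b=\frac25\quad(n=3),\qquad b=1-\frac{nc}{n+2}\quad(n\ge4).
\]
We write $|\So^1|^2=n\eps_1^2$ and $|S'|^2=n\eps_2^2$, so that $\eps^2=\eps_1^2+\eps_2^2$.
Note that $S'=\So'$ is trace-free.

\textbf{The linear term.}
By \eqref{eq:m1},
\[
\hE[w\mid t]=-(1-b)\eps^2+b\eps_2^2(\chi_1-t^2).
\]
The ratio $s(ht)/s(t)$ is nondecreasing in $t^2$.
By Chebyshev's integral inequality, the mean of $t^2$ with the weight $s(ht)^p$ is therefore at least $\langle\tau^2s^p\rangle_n/\sigma=1/(n+c+2)$.
Also $\hE s(ht)^p\ge\sigma$. Hence
\begin{equation}\label{eq:linear}
\hE\Bigl[\frac{s(ht)^p}{2\sigma}w\Bigr]\le-L_n\eps^2,\qquad L_n=\frac{1-b}2-\frac b{(n+c)(n+c+2)}>0 .
\end{equation}
We have $L_3>0.279$ and $L_4>0.0827$.
For $n\ge5$ we have $L_n\ge\frac c2\cdot\frac{n-2}{n+2}\ge\frac3{14}c$.

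\textbf{The second moment for $n=3$.}
We use \eqref{eq:m2} with $T=S$.
Here $\chi_1=2/7$, $\chi_2=4/21$ and $\rho^2\le3/2$.
At $t^2\in\{0,1\}$ and $(\alpha^2,\beta^2)\in\{(0,0),(\frac32,0),(0,\frac32)\}$, the values of $\mathcal K$ are
\[
-\tfrac47,\quad\tfrac{10}7,\quad\tfrac27,\quad1,\quad\tfrac87,\quad\tfrac{11}{14}.
\]
Thus $\mathcal K\le10/7$, and the term $\beta^2\mathcal K$ contributes at most $\frac47\eps_2^2$.

Next, $\rho^2=h^2-h\So^1(e,e)+\|\So\|_e^2$ has mean $1-\frac35\eps^2$.
By \eqref{eq:quartic}, $\So^1(e,e)$ has variance $\frac25\eps_1^2$.
Since $\So$ is trace-free, $0\le\|\So\|_e^2\le\frac14|\So|^2=\frac34\eps^2$.
This variable has mean $\frac25\eps^2$, so its variance is at most $\frac25(\frac34-\frac25)\eps^4=0.14\,\eps^4$.
The triangle and Cauchy--Schwarz inequalities, with $h^2+\eps^2=1$, bound the variance of $\rho^2$ by $\frac25\eps_1^2+0.14\,\eps^2$.
Altogether,
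\begin{equation}\label{eq:w3}
\hE[w^2\mid t]\le0.36\,\eps^4+\bigl(\tfrac47+0.14\bigr)\eps^2\le0.36\,(3-h^2)\,\eps^2 .
\end{equation}

\textbf{The second moment for $n\ge4$.}
If $\eps=0$, then $w=0$.
Otherwise we use \eqref{eq:m2} with $T=\So/\eps$, for which $\rho^2\le p$.
We claim that its right-hand side is at most $1$.
By convexity it suffices to check $t^2=0$ and $t^2=1$.
We have $p\le\frac43$, $\chi_1\le\frac3{13}$ and $\chi_2\le\frac9{91}$.
At $t=0$, the right-hand side minus $1$ is at most
\[
\rho^2(p-2+2c\chi_1+3p\chi_2)\le\rho^2\bigl(-\tfrac23+\tfrac2{13}+\tfrac{36}{91}\bigr)\le0 .
\]
At $t^2=1$, it equals
\[
\alpha^2(\alpha^2+6\chi_1\beta^2-2)+\beta^2(3\chi_2\beta^2-2\chi_1).
\]
This is nonpositive, because $\alpha^2+6\chi_1\beta^2\le\frac{24}{13}$ and $3p\le2(n+c-2)$.
We conclude that $\hE[(f_{\So}^2-\eps^2)^2\mid t]\le\eps^4$.

Expanding $S=hI\nu+\So$ gives
\[
w=w_1+(f_{\So}^2-\eps^2),\qquad w_1=-2ch\Bigl(\So^1(e,e)+\frac t\ell\,z\cdot S'(e,e)\Bigr).
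\]
By \eqref{eq:quartic}, $\hE[w_1^2\mid t]\le v_nh^2\eps^2$ with $v_n=8c^2/(n+2)$.
Therefore
\begin{equation}\label{eq:w4}
\hE[w^2\mid t]\le\eps^2(\sqrt{v_n}\,h+\eps)^2\le(1+2v_n)\Bigl(1-\frac{h^2}2\Bigr)\eps^2 .
\end{equation}

\textbf{Collecting terms.}
We have $s(ht)^{p-2}\le s(t)^{p-2}$ and $\langle\tau^2s^{p-2}\rangle_n/\sigma=1/(n-1+c)$.
The quadratic part of $R$ thus has mean at most
\[
\Bigl(G_n+\frac{h^2}{2(n-1+c)}\Bigr)\sup_t\hE[w^2\mid t].
\]
By \eqref{eq:w3} and \eqref{eq:w4}, this is at most $C_n\eps^2$, where maximization over $0\le h^2\le1$ gives the following constants:
\[
\begin{array}{ll}
n=3:&0.36\,(0.4+0.2h^2)(3-h^2)\le0.45=:C_3,\\[3pt]
n=4:&\frac{35}{27}(0.162+0.15h^2)(1-\frac{h^2}2)\le0.231=:C_4,\\[3pt]
n\ge5:&\frac87\cdot\frac c2(1+h^2)(1-\frac{h^2}2)\le\frac9{14}c=:C_n .
\end{array}
\]
These bounds also prove the assertion about $\hE|R|$.
In view of \eqref{eq:theta} and \eqref{eq:linear}, it remains to check that $\frac{11}{23}c+L_n-C_n\ge\frac c{50}$.
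The left-hand side exceeds $0.06$ for $n=3$ and $0.011$ for $n=4$.
For $n\ge5$ it is at least $(\frac{11}{23}-\frac37)c=\frac8{161}c$.
\end{proof}

\subsection{Global Minimality of Spheres}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let $\Gamma$ be a smooth closed $n$-manifold immersed in $\R^N$, with $N$ arbitrary.
Then \eqref{eq:main} holds. In particular,
\begin{equation}\label{eq:sharp}
\TV(\Gamma)\ge\sqrt n\,\omega_n^{1/n}|\Gamma|^{(n-1)/n}.
\end{equation}
Equality holds in \eqref{eq:sharp} if and only if $\Gamma$ is embedded as a round sphere in an $(n+1)$-dimensional affine subspace.
\end{theorem}
\begin{proof}
For $n=2$, inequality \eqref{eq:main} follows from \eqref{eq:surfrem}.
Let $n\ge3$, assume \eqref{eq:main} in dimension $n-1$, and normalize $\Gamma$ as above.
Put
\[
\theta=h^2\vartheta(t)+\eps^2\vartheta_0 .
\]
Since $\vartheta$ is convex in $\tau^2$, we have $\theta\ge\vartheta(ht)$.
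Choose $\tilde f$ by Lemma~\ref{lem:pointwise} with $\tau=h|t|$.
Young's inequality and that lemma give
\begin{align*}
\lambda_0^c\,\ell\,Q(\tilde f,\tau)&\le c\,\lambda_0\ell^c\theta+(1-c)\,\ell^p\theta^{1-r}Q(\tilde f,\tau)^r\\
&\le c\,\lambda_0\ell^c\theta+(1-c)\,\ell^p\theta+\ell^pR(w,\tau).
\end{align*}
Recall that $\lambda_0=\int\ell_{x'}\,d\mu(x')$.
Lemma~\ref{lem:twopoint} therefore shows that, at each point,
\[
\E[\lambda_0\ell^c\theta]\le\E[\ell^p\theta]=m_p\bigl(1-(1-\vartheta_0)\eps^2\bigr).
\]
By Lemma~\ref{lem:average}, the upper bound for $\lambda_0^c\ell Q$ thus has expectation at most $m_p(1-c\eps^2/50)$.
It is also integrable in $(x,\xi)$.

We insert this bound into Lemma~\ref{lem:slice} and take expectations.
Since $\E g^p=\sigma m_p$ at every point, we arrive at
\[
\frac{|\Gamma|}{\omega_n}\le1-\frac c{50}\int\eps^2\,d\mu .
\]
Raising this to the power $1/p=(n-1)/n$ and using $c/p=1/n$ gives
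\[
\Bigl(\frac{|\Gamma|}{\omega_n}\Bigr)^{(n-1)/n}\le1-\frac1{50n}\int\eps^2\,d\mu .
\]
Multiplication by $\sqrt n\,\omega_n=\TV(\Gamma)$ yields \eqref{eq:main}.

Suppose now that equality holds in \eqref{eq:sharp}.
Then $\Gamma$ is connected, because the power $(n-1)/n$ is strictly subadditive.
By \eqref{eq:main}, $\Ao\equiv0$.
A connected totally umbilical submanifold of dimension $n\ge2$ lies in an affine $n$-plane or in a round $n$-sphere \cite[Chapter~7]{Spivak}.
As $\Gamma$ is closed, it covers a round sphere.
The covering is trivial since $\mathbb S^n$ is simply connected.
The converse was noted in Section~\ref{sec:tv}.
\end{proof}

\begin{remark}\hfill
\begin{enumerate}
\item Let $\mathcal D(\Gamma)$ be the difference of the two sides of \eqref{eq:sharp}.
By \eqref{eq:main} and the Cauchy--Schwarz inequality,
\[
\Bigl(\int_\Gamma|\Ao|\Bigr)^2\le50n\,\TV(\Gamma)\,\mathcal D(\Gamma).
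\]
The quadratic order is optimal.
Indeed, consider the radial graphs $1+\delta u$ over $\mathbb S^n$, with $u\neq0$ a spherical harmonic of degree two.
Their deficit is smooth in $\delta$, nonnegative and zero at $\delta=0$, so it is $O(\delta^2)$.
On the other hand, $\int|\Ao|$ has exact order $|\delta|$.
\item By the isoperimetric inequality, Theorem~\ref{thm:main} also shows that balls are the only minimizers of $\TV(\partial\Omega)$ among smooth bounded domains $\Omega\subset\R^{n+1}$ of given volume, for $n\ge2$.
\item The restriction $n\ge2$ matters for uniqueness.
For curves, \eqref{eq:sharp} is Fenchel's theorem, and every convex plane curve gives equality.
\end{enumerate}
\end{remark}

\section{Conclusions and Outlook}

The stationarity theorem of \cite{BHHSV} has been strengthened to unique global minimality, with a quantitative remainder.
This holds for smooth closed immersed submanifolds of every dimension $n\ge2$ and every codimension.

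The proof uses the trace-free curvature of the sections in an essential way.
It therefore does not decide whether \eqref{eq:minkowski} holds in the same generality.
The best constant in the remainder of \eqref{eq:main} is also left open.

\appendix
\section{Integrals over the Sphere}\label{sec:app}

If $\ell$ is the length of a standard Gaussian vector in $\R^{n+1}$, then $\E\ell^{q+2}=(n+1+q)\E\ell^q$ for $q>-n-1$.
If $e$ is uniform on $\mathbb S^{n-1}$ and $T$ is a real trace-free symmetric form, then $\E\,T(e,e)=0$ and
\begin{equation}\label{eq:quartic}
\E|Te|^2=\frac{|T|^2}n,\qquad\E\,T(e,e)^2=\frac{2|T|^2}{n(n+2)}.
\end{equation}
These formulas are used together with $\tr T|_{e^\perp}=-T(e,e)$ and $\bigl|T|_{e^\perp}\bigr|^2=|T|^2-2|Te|^2+T(e,e)^2$.

\begin{lemma}\label{lem:app}
In the notation of Section~\ref{sec:induction}, for $d\ge n\ge3$ and $q>-d$,
\[
\langle s^{q+2}\rangle_d=\frac{d+q}{d+q+1}\langle s^q\rangle_d,\qquad
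\langle\tau W\rangle_d=\frac{\sigma_d}d,\qquad
\frac{\sigma_{d+2}}{\sigma_d}=1+\frac p{d(d+p+1)}.
\]
Moreover, $1+\frac c2\le\frac1\sigma\le1+\frac{12}{23}c$.
\end{lemma}
\begin{proof}
The first two identities follow by integration by parts.
The third follows from the first, since $\sigma_{d+2}=\langle s^{p+2}\rangle_d/\langle s^2\rangle_d$.

For $\delta\in\{0,1-p/2\}$, let $U_d=1+p/(2d-\delta)$. Then
\[
\frac{U_d}{U_{d+2}}=1+\frac{4p}{(2d-\delta)(2d+4-\delta+p)}.
\]
The denominator is at least $4d(d+p+1)$ for $\delta=0$.
It is at most this number for $\delta=1-p/2$.
So along $d=n,n+2,\dots$, the sequence $\sigma_dU_d$ is nondecreasing in the first case and nonincreasing in the second.
Its limit is $1$. Hence
\[
1+\frac p{2n}\le\frac1\sigma\le1+\frac p{2n-(1-c)/2}.
\]
The claim follows from $p=nc$ and $(1-c)/n\le1/6$.
\end{proof}

\end{document}
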